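\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemm}{Lemma}
\newtheorem{Coro}{Corollary}
\newtheorem{Assump}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tg}{\tilde{\gamma}_l}

\title{Variance Reduction in Nonconvex Stochastic Semidefinite Optimization: A Corrected Theorem with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank factorization makes stochastic semidefinite optimization scalable at the price of convexity. Zeng, Ma and Yao (2018) stated that the stochastic variance reduced gradient (SVRG) method still converges linearly on the factored problem, given restricted strong convexity and a good initial point. We show that their theorem is false as printed, and we give a short, self-contained proof of a corrected version with the same algorithm, assumptions, step sizes and contraction factors. The correction makes four changes to the conclusion, and a counterexample shows that none of them can be dropped. The proof compares the objective with one test matrix that is automatically feasible, and then solves one linear recursion.
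\end{abstract}

\section{Introduction}

Matrix sensing, phase retrieval and ordinal embedding all lead to the problem
\begin{equation}\label{Eq:problem}
\min_{X\in\mathbb{R}^{p\times p}}\ f(X)=\frac1n\sum_{i=1}^n f_i(X)\quad\text{s.t.}\quad X\succeq0,
\end{equation}
with smooth convex $f_i$. Writing $X=UU^T$ with $U\in\mathbb{R}^{p\times r}$ removes the constraint \cite{BM}, but the objective $f(UU^T)$ is nonconvex. Gradient descent on $U$ nevertheless converges linearly from a good initial point \cite{BKS,Tu}. For large $n$ one prefers stochastic gradients \cite{ZMY19} or SVRG \cite{JZ}. Versions of SVRG that return a random inner iterate were analyzed in \cite{WZG,ZWG}.

The version that returns the last inner iterate is the subject of Zeng, Ma and Yao \cite[Theorem 1]{ZMY}. Their proof uses eight lemmas. It projects the gradient onto the column space of $U$, checks that a projected step is feasible, and studies a quadratic recursion. One step, \cite[Lemma 8(c)]{ZMY}, asserts that nearby factors have the same column space, which fails for $(1,0)^T$ and $(1,s)^T$ with small $s\ne0$. The closest later work is \cite{ZZMY}. It measures the error up to rotations, but it changes the gradient estimator and assumes exact rank and a bounded condition number. We know of no other proof for the algorithm of \cite{ZMY}.

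\emph{We do not prove the printed theorem, because it is false}: under its hypotheses the expected error can tend to infinity, even for $p=r=1$. Our contribution is a corrected theorem with a proof in three short lemmas. The main simplification is to compare $f(X^*)$ with the value of $f$ at
\[
UU^T+(U-V)(U-V)^T,
\]
where $X^*$ is an optimum and $V$ is a target factor. This matrix is always positive semidefinite, so projections and feasibility estimates are unnecessary. The resulting inequality is also strong enough to make the recursion linear.

The other ingredients have precedents. The splitting \eqref{Eq:split} and the idea of comparing with a feasible point appear in \cite{BKS}. The expansion \eqref{Eq:procrustes} is that of \cite[Lemma 5.4]{Tu}, with the square completed differently. The second-moment estimate and the unrolling of an epoch follow \cite{JZ,Tan,ZMY}. Potentials with time-dependent weights were used for SVRG in \cite{Reddi}, and stopping at the first exit from a ball is standard \cite{JKN,Liu}.

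Section \ref{sc:alg} recalls the algorithm and Section \ref{sc:main} states the theorem. Section \ref{sc:proof} derives it from a key lemma, which is proved in Supplementary Material A. Section \ref{sc:examples} gives the counterexamples, on which the proof does not depend.

\textbf{Notations:} $\langle A,B\rangle=\mathrm{tr}(A^TB)$, $\|\cdot\|$ is the Frobenius norm, $\|\cdot\|_2$ is the spectral norm, and $\sigma_j(\cdot)$ is the $j$-th largest singular value. The positive semidefinite cone is $\mathbb{S}^p_+$. For an event $S$ we write $\E[Z;S]=\E[Z\mathbf{1}_S]$.

\section{Algorithm}\label{sc:alg}

As in \cite{ZMY}, we take $f(X)=f(X^T)$, so that $\nabla f$ is symmetric on $\mathbb{S}^p_+$. Put
\[
F_i(U):=\nabla f_i(UU^T)U,\qquad F(U):=\nabla f(UU^T)U.
\]
\textbf{SVRG:} Given $\tilde U^0$, an epoch length $m\ge1$ and step sizes $\eta_k$, epoch $k$ sets $U^0=\tilde U^k$, performs
\[
U^{t+1}=U^t-\eta_k\bigl(F_{i_t}(U^t)-F_{i_t}(U^0)+F(U^0)\bigr),\qquad t=0,\dots,m-1,
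\]
with random indices $i_t$, and returns $\tilde U^{k+1}=U^m$. We write $\tilde X^k=\tilde U^k(\tilde U^k)^T$.

\section{Global Linear Convergence of SVRG}\label{sc:main}

The assumptions and constants are those of \cite{ZMY}, in shorter notation.

\begin{Assump}\label{A1}
Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb{S}^p_+$. There is $\mu>0$ such that, for all $X,Y\in\mathbb{S}^p_+$ of rank $r$,
\[
f_i(Y)\ge f_i(X)+\langle\nabla f_i(X),Y-X\rangle+\tfrac\mu2\|Y-X\|^2.
\]
\end{Assump}

Let $X^*$ solve \eqref{Eq:problem} and have rank $r^*\ge r$. Let $X_r^*=U_r^*{U_r^*}^T$ be its eigendecomposition truncated to rank $r$. Set
\[
\sigma:=\sigma_r(X^*),\quad \varepsilon:=\|X^*-X_r^*\|,\quad \kappa:=\frac L\mu\ge1,\quad \gamma_0:=\frac{2(\sqrt2-1)}{3\kappa},\quad R:=\gamma_0\sigma,
\]
\[
\bar\eta:=\min\Bigl\{1,\ \frac{(1-\sqrt{\gamma_0})^2}{\|\nabla f(X_r^*)\|/(L\sigma)+(2\sqrt{\gamma_0}+\gamma_0)\sqrt{\sigma_1(X^*)/\sigma}}\Bigr\},\qquad
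\xi:=\bar\eta\Bigl(1-\frac{\bar\eta}2\Bigr)\in\Bigl(0,\frac12\Bigr].
\]

\begin{Assump}[Rank-$r$ approximation error]\label{A2}
$\varepsilon<\frac{\sqrt2-1}{\sqrt3}\xi^{1/2}\kappa^{-1}\sigma$, that is, $\varepsilon^2<\frac34\xi R^2$.
\end{Assump}

\begin{Assump}[Unbiasedness]\label{A3}
The indices are independent draws from a law with $\E_iF_i=F$, such as the uniform law.
\end{Assump}

With $\Delta:=\frac34\xi^2R^2-\xi\varepsilon^2$ and $\tilde\Delta:=\xi^2R^2-\xi\varepsilon^2$, define
\[
\gamma_l:=\xi R-\sqrt\Delta,\qquad\gamma_u:=\xi R+\sqrt\Delta,\qquad\tg:=\xi R-\sqrt{\tilde\Delta}.
\]
Note that $\gamma_u<\frac{15}{16}R$. Taking suprema over $X=UU^T$ with $U$ in the ball $\cN:=\{U:\|U-U_r^*\|^2\le R\}$, let
\[
\cB:=\sup\|X\|,\quad B_0:=\sup\bigl(\E_i\|\nabla f_i(X)\|^2-\|\nabla f(X)\|^2\bigr),\quad B_1:=\sup\|\nabla f(X)\|^2.
\]
The step-size bound and the contraction factors are given by
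\begin{gather*}
B_2:=4\bigl[2L^2\cB(\cB+\|X_r^*\|)+B_0+B_1\bigr],\qquad\theta:=\frac{2\xi B_2}{L(\gamma_l-\tg)},\\
\eta_{\max}:=\min\Bigl\{\frac1{12}\Bigl[2L\kappa\cB+\frac{B_0+B_1}{(\sqrt2-1)\mu\sigma}\Bigr]^{-1},\ \frac{\xi LR}{8B_2},\ \frac1{2\theta}\Bigr\},\\
\rho_k:=1-\eta_kB_2/\theta,\qquad\tilde\rho_k:=\rho_k^m+(1-\rho_k^m)\eta_k\theta.
\end{gather*}
For an initial value $b_0$ and an error level $\gamma$, put
\begin{equation}\label{Eq:bk}
b_k(\gamma):=b_0\prod_{i=0}^{k-1}\tilde\rho_i+\gamma\sum_{j=0}^{k-1}(1-\rho_j^m)\prod_{i=j+1}^{k-1}\tilde\rho_i.
\end{equation}

\textbf{The printed statement.} Let $\eta_k\in(0,\eta_{\max})$ and $b_0=\|\tilde U^0-U_r^*\|^2$. Theorem 1 of \cite{ZMY} makes three claims about the sequence $\E\|\tilde U^k-U_r^*\|^2$. If $\gamma_l<b_0<\gamma_u$, then (a1) it decreases and (a2) it is at most $b_k(\tg)$. If $b_0\le\gamma_l$, then (b) it never exceeds $\gamma_l$.

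\textbf{The corrected statement.} By a \emph{factor} we mean a matrix $U_r^*O$ with $O$ orthogonal. Let
\[
\cE(U):=\min\{\|U-V\|^2:V\text{ is a factor}\}.
\]
Let $W_k$ be a factor nearest to $\tilde U^k$. Call epoch $k$ \emph{confined} if $\|U^t-W_k\|^2\le R$ for $0\le t\le m$. Let $\cA_k$ be the event that epochs $0,\dots,k-1$ are confined, and put
\[
e_k:=\E[\cE(\tilde U^k);\cA_k].
\]

\begin{Thm}[Linear convergence of SVRG]\label{Thm}
Let Assumptions \ref{A1}--\ref{A3} hold, let $m\ge1$, let $\eta_k\in(0,\eta_{\max})$ be deterministic, and let $e_0=\cE(\tilde U^0)\le R$. Put $\hat\eta:=\sup_k\eta_k$ and
\[
\gamma_*:=\begin{cases}\tg&\text{if } r=1\text{ or } m\hat\eta\mu\sigma\le1,\\ \tg+\hat\eta B_2/L&\text{otherwise.}\end{cases}
\]
Then $\gamma_*\le\gamma_l$, and the following hold for every $k$.
\begin{enumerate}
\item[(a1)] If $e_k>\gamma_*$, then $e_{k+1}<e_k$.
\item[(a2)] If $b_0\ge\max\{e_0,\gamma_*\}$, then $e_k\le b_k(\gamma_*)$. This applies to $b_0=\|\tilde U^0-U_r^*\|^2\in(\gamma_l,\gamma_u)$.
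\item[(b)] If $e_0\le\gamma_l$, then $e_k\le\gamma_l$.
\item[(c)] $\displaystyle\Prob(\cA_k^c)\le(1-3\hat\eta LR)^{-m}\Bigl(\frac{e_0}R+2mL\gamma_*\sum_{j<k}\eta_j\Bigr)$.
\end{enumerate}
\end{Thm}

Table \ref{Tab} lists the four changes. The proof in \cite{ZMY} applies estimates that are valid only in $\cN$ to all iterates. If the iterates do stay in $\cN$ surely and $r=1$, then (a2) and (b) are exactly the printed claims. In general, part (c) bounds the probability of leaving. Its prefactor is at most $6$ when $m\hat\eta\mu\sigma\le1$.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}\hline
In \cite{ZMY} & In Theorem \ref{Thm} & Counterexample\\ \hline
distance to one fixed factor & distance to the set of factors & Section \ref{ex:rot}\\
expectation over all runs & expectation over confined runs & Section \ref{ex:escape}\\
decrease at every epoch & decrease above the level $\gamma_*$ & Section \ref{ex:mono}\\
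level $\tg$ for all $r$ and $m$ & extra $\hat\eta B_2/L$ for $r\ge2$ and long epochs & Section \ref{ex:long}\\ \hline
\end{tabular}
\caption{Comparison of the printed and corrected statements.}\label{Tab}
\end{table}

The proof uses restricted strong convexity only for the average $f$, and it works for any $\xi\in(0,\frac12]$. With $\xi=\frac12$, Assumption \ref{A2} no longer involves the condition number of $X_r^*$.

When $r=r^*$ we obtain exact recovery. Here the step size may depend on earlier epochs, as Barzilai--Borwein steps do.

\begin{Coro}[Exact recovery when $r=r^*$]\label{Coro}
Let Assumptions \ref{A1} and \ref{A3} hold, with $r=r^*$ and $e_0\le R$. Let $\eta_k$ be determined by the epochs before $k$, with $0<\eta_{\min}\le\eta_k<\eta_{\max}$ and $m\eta_k\mu\sigma\le\alpha\le1$ for constants $\eta_{\min},\alpha$. Then $\tilde X^k\to X^*$ at a linear rate with probability at least $1-e_0/\bigl((1-\frac56\alpha)R\bigr)$.
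\end{Coro}

For $\alpha\le\frac1{16}$ this probability is positive throughout the range $e_0<\gamma_u$ of \cite{ZMY}.

\section{Outline of Proofs}\label{sc:proof}

We first record what is needed about the constants:
\begin{equation}\label{Eq:facts}
3LR\le\tfrac56\mu\sigma,\qquad R<\sigma\le\cB,\qquad\varepsilon^2\le2R\tg,\qquad\tfrac18\xi R\le\gamma_l-\tg\le\tfrac12\xi R.
\end{equation}
The first two are immediate. The third follows from $\tg(\xi R+\sqrt{\tilde\Delta})=\xi\varepsilon^2$. For the fourth, $\gamma_l-\tg=\frac14\xi^2R^2/(\sqrt{\tilde\Delta}+\sqrt\Delta)$, and the denominator lies in $[\xi R/2,\,2\xi R]$.

For $0<\eta\le\eta_{\max}$, write
\[
h:=\eta LR,\qquad\nu:=\frac{\eta B_2}{LR},\qquad q:=1-2h.
\]
By \eqref{Eq:facts} we have $B_2\ge L^2R^2$ and $\theta\ge4B_2/(LR)$. Hence
\begin{equation}\label{Eq:step}
h\le\nu\le\tfrac18\xi\le\tfrac1{16},\qquad4\nu\le\eta\theta,\qquad q\le1-\eta B_2/\theta.
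\end{equation}

\begin{Lemm}[A key lemma]\label{Lemm:key}
Run one epoch with step size $\eta\in(0,\eta_{\max})$ from a fixed $U^0$ with $z_0:=\cE(U^0)\le R$, and let $S$ be the event that it is confined. Suppose that one of the following holds:
\begin{enumerate}
\item[(i)] $\gamma\ge\tg$, and either $r=1$ or $m\eta\mu\sigma\le1$;
\item[(ii)] $\gamma\ge\tg+\nu R$.
\end{enumerate}
Then
\[
\E[\cE(U^m);S]+(1-3h)^mR\,\Prob(S^c)\le q^mz_0+(1-q^m)\bigl(\tfrac34\gamma+4\nu z_0\bigr).
\]
\end{Lemm}

The lemma is proved in Supplementary Material A from two bounds on the search direction, one for its inner product with the error and one for its second moment.

\begin{proof}[Proof of Theorem \ref{Thm}]
We have $\gamma_*\le\gamma_l$ because $\hat\eta B_2/L\le\xi R/8\le\gamma_l-\tg$. Let $h_k,\nu_k,q_k$ correspond to $\eta_k$. On $\cA_k$ we have $\cE(\tilde U^k)\le R$, so Lemma \ref{Lemm:key} applies to epoch $k$, conditionally on the past, with $\gamma=\gamma_*$. Averaging over $\cA_k$ gives
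\begin{equation}\label{Eq:outer}
e_{k+1}+(1-3h_k)^mR\,\Prob(\cA_k\setminus\cA_{k+1})\le q_k^me_k+(1-q_k^m)\bigl(\tfrac34\gamma_*+4\nu_ke_k\bigr).
\end{equation}
Since $4\nu_k\le\frac14$, the right side is at most $\max\{e_k,\gamma_*\}$, and it is less than $e_k$ if $e_k>\gamma_*$. This proves (a1) and (b). It is also at most $e_k+2mh_k\gamma_*$, and summing over the epochs proves (c).

For (a2), let $b\ge\max\{e_k,\gamma_*\}$. Then $\frac34\gamma_*+4\nu_kb\le b$. So on the right of \eqref{Eq:outer} we may replace $e_k$ by $b$, and then $q_k$ by $\rho_k\ge q_k$. Using $4\nu_k\le\eta_k\theta$, we get
\[
e_{k+1}\le\tilde\rho_kb+(1-\rho_k^m)\gamma_*.
\]
The right side is again at least $\gamma_*$, because $\tilde\rho_k\ge\rho_k^m$. The sequence \eqref{Eq:bk} satisfies $b_{k+1}=\tilde\rho_kb_k+(1-\rho_k^m)\gamma$, so induction gives (a2).
\end{proof}

\section{Counterexamples}\label{sc:examples}

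Each example satisfies Assumptions \ref{A1}--\ref{A3}, with uniform sampling and a constant step size $\eta<\eta_{\max}$. Each refutes the statement in which one change of Table \ref{Tab} is omitted and the other three are kept. Appending zero rows to $U$ gives examples with $r<p$.

\subsection{Rotations}\label{ex:rot}

Take $n=1$, $p=r=2$, $f(X)=\frac12\|X-I\|^2$ and $U_r^*=I$. Let $\tilde U^0$ be a rotation with $\|\tilde U^0-I\|^2\in(\gamma_l,\gamma_u)$. The iterates never move, whereas $b_k(\tg)=b_k(0)\to0$. So (a2) fails for the distance to a fixed factor.

\subsection{Escape from the Ball}\label{ex:escape}

Take $p=r=1$ and $f_i(x)=\frac12(x-1)^2+s_ix$, where $s_1=-s_2=\sqrt n$ and $s_i=0$ for $3\le i\le n$. Then $X^*=1$, $L=\mu=1$ and $B_0=2$, so none of the constants depends on $n$. With snapshot $\tilde u$, a step is
\[
u\mapsto u-\eta(u^2-1)u-\eta s_i(u-\tilde u).
\]
Fix $\eta$, any $m\ge2$, and any $u_0$ with $0<(u_0-1)^2<\gamma_u$. Choose $M\ge2$ such that $|u-\eta(u^2-1)u|\ge u^2$ whenever $|u|\ge M$.

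The first step gives some $u_1\ne u_0$ that does not depend on $n$. For large $n$, drawing index $1$ at the second step therefore gives $|u_2|\ge M$. If index $3$ is drawn from then on, the iterate after $j$ steps in total has $|u_j|\ge2^{2^{j-2}}$. Consequently
\[
\E\,\cE(\tilde U^k)\ge n^{-km}\bigl(2^{2^{km-2}}-1\bigr)^2\longrightarrow\infty.
\]
Thus (a1), (a2) and (b) all fail for the expectation over all runs. The same mechanism makes moments of Euler's scheme diverge \cite{HJK}; see \cite{WLL} for a related example with heavy-tailed noise.

\subsection{Monotonicity}\label{ex:mono}

Take $n=r=1$, $X^*=\mathrm{diag}(1,\varepsilon)$ and $f(X)=\frac12\|X-X^*\|^2+\frac12(\mathrm{tr}(X-X^*))^2$, so $\mu=1$ and $L=3$. Assumption \ref{A2} holds for small $\varepsilon>0$, since $\xi$ has a positive limit as $\varepsilon\to0$. On vectors $(u,0)^T$ a step is $u\mapsto u-\eta(2u^2-2-\varepsilon)u$. Start from $u_0<1$ with $(1-u_0)^2\in(\gamma_l,\gamma_u)$. For small $\eta$ the iterates increase strictly to $\sqrt{1+\varepsilon/2}$ and stay in $\cN$. Once they pass $1$, the error $(u-1)^2$ increases at every step.

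\subsection{Long Epochs}\label{ex:long}

Take $p=r=3$, $n=2$ and $f_{1,2}(X)=\frac12\|X-I\|^2\pm X_{11}$, so $\tg=0$. Let $m=\lceil7000\,\theta/\eta^2\rceil$. For small $\eta$ we have $\tilde\rho_k\le2\theta\eta$, and so $b_k(\tg)\le b_0(2\theta\eta)^k$. Supplementary Material C gives a start with $e_0\in(\gamma_l,\gamma_u)$ and a constant $c>0$ such that
\begin{equation}\label{Eq:lower}
e_k\ge c\,(3\theta\eta)^k\quad\text{for all }k.
\end{equation}
The cause is that during a long epoch the iterate rotates away from the snapshot, which weakens the variance reduction.

\section{Conclusion}

One feasible test matrix and one linear recursion give the linear convergence of factored SVRG with the constants of \cite{ZMY}, once the statement is corrected. We do not claim that the correction is quantitatively optimal. For $r\ge2$ the level $\tg$ is proved for $m$ up to order $1/\eta$ and refuted at order $1/\eta^2$, and the range between is not settled here. Also, the bound (c) deteriorates exponentially in $m\hat\eta\mu\sigma$, and for $\gamma_*>0$ it is informative only while $\sum_{j<k}\eta_j$ is not too large.

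\section*{Supplementary Material: Proofs}

\subsection*{A. Proof of Lemma \ref{Lemm:key}}

Write $Y:=X_r^*$. The matrix $(X^*)^{1/2}$ minimizes $Z\mapsto f(ZZ^T)$ over $\mathbb{R}^{p\times p}$, so $\nabla f(X^*)$ vanishes on the range of $X^*$. This range contains the columns of $Y$ and of every factor $V$. Together with smoothness, this gives
\begin{equation}\label{Eq:opt}
\nabla f(X^*)V=0,\qquad f(Y)\le f(X^*)+\tfrac L2\varepsilon^2.
\end{equation}

\begin{Lemm}[Bound on the inner product]\label{Lemm:inner}
If $V$ is a factor and $\|U-V\|^2\le R$, then
\[
2\langle F(U),U-V\rangle\ge LR\bigl(3\cE(U)-\|U-V\|^2-\tg\bigr).
\]
\end{Lemm}

\begin{proof}
Put $X=UU^T$, $G=\nabla f(X)$ and $K=U-V$. Since $UK^T+KU^T=X-Y+KK^T$,
\begin{equation}\label{Eq:split}
2\langle F(U),K\rangle=\langle G,X-Y\rangle+\langle G,KK^T\rangle.
\end{equation}
The matrix $X+KK^T$ is feasible, and $X$ has rank $r$ because $R<\sigma$. Smoothness and restricted strong convexity give
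\begin{align*}
f(X^*)\le f(X+KK^T)&\le f(X)+\langle G,KK^T\rangle+\tfrac L2\|K\|^4,\\
f(Y)&\ge f(X)-\langle G,X-Y\rangle+\tfrac\mu2\|X-Y\|^2.
\end{align*}
Subtracting, and using \eqref{Eq:opt} and \eqref{Eq:split}, we obtain
\begin{equation}\label{Eq:three}
2\langle F(U),K\rangle\ge\tfrac\mu2\|X-Y\|^2-\tfrac L2\|K\|^4-\tfrac L2\varepsilon^2.
\end{equation}

Now let $\bar V$ be a factor nearest to $U$, and put $H=U-\bar V$. Minimality gives $\langle H,\bar VA\rangle=0$ for all skew-symmetric $A$, so $\bar V^TH$ is symmetric. Expanding $X-Y=\bar VH^T+H\bar V^T+HH^T$ then yields
\begin{equation}\label{Eq:procrustes}
\|X-Y\|^2=2\|\bar VH^T\|^2+2\|\bar V^TH+H^TH\|^2-\|H^TH\|^2\ge2\sigma\|H\|^2-\|H\|^4.
\end{equation}
As $\|H\|\le\|K\|$ and $\mu\le L$, the right side of \eqref{Eq:three} is at least $\mu\sigma\cE(U)-L\|K\|^4-\frac L2\varepsilon^2$. The claim follows from $\|K\|^2\le R$ and \eqref{Eq:facts}.
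\end{proof}

\begin{Lemm}[Bound on the second moment]\label{Lemm:moment}
If $W$ is a factor, $\|U-W\|^2\le R$ and $\|\tilde U-W\|^2\le R$, then
\[
\E_i\|F_i(U)-F_i(\tilde U)+F(\tilde U)\|^2\le B_2\bigl(\|U-W\|^2+2\|\tilde U-W\|^2+\tg\bigr).
\]
\end{Lemm}

\begin{proof}
We have $UO\in\cN$ for some orthogonal $O$, so $\|U\|_2^2\le\cB$. From $UU^T-Y=U(U-W)^T+(U-W)W^T$ we get $\|UU^T-Y\|^2\le2(\cB+\|Y\|)\|U-W\|^2$. Hence
\[
D_i(U):=F_i(U)-F_i(W)=\nabla f_i(Y)(U-W)+\bigl(\nabla f_i(UU^T)-\nabla f_i(Y)\bigr)U
\]
satisfies
\[
\E_i\|D_i(U)\|^2\le\bigl[2(B_0+B_1)+4L^2\cB(\cB+\|Y\|)\bigr]\|U-W\|^2=\tfrac12B_2\|U-W\|^2,
\]
and likewise for $\tilde U$. By \eqref{Eq:opt}, $F(W)=(\nabla f(Y)-\nabla f(X^*))W$. So \eqref{Eq:facts} gives $\|F(W)\|^2\le L^2\varepsilon^2\cB\le\frac14B_2\tg$. Finally,
\[
F_i(U)-F_i(\tilde U)+F(\tilde U)=D_i(U)-\bigl(D_i(\tilde U)-\E_iD_i(\tilde U)\bigr)+F(W).
\]
Apply $\|a+b+c\|^2\le2\|a\|^2+4\|b\|^2+4\|c\|^2$, and bound the variance of $D_i(\tilde U)$ by its second moment.
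\end{proof}

\begin{proof}[Proof of Lemma \ref{Lemm:key}]
Let $W$ be the factor nearest to $U^0$ that defines confinement. Put
\[
z_t=\cE(U^t),\qquad w_t=\|U^t-W\|^2,\qquad S_t=\{w_0,\dots,w_t\le R\}.
\]
Then $z_t\le w_t$, $z_0=w_0$ and $S_m=S$. Let $\E_t$ denote expectation given the first $t$ indices. On $S_t$, let $V$ be either $W$ or a factor $V_t$ nearest to $U^t$. Expanding the square and using Lemmas \ref{Lemm:inner} and \ref{Lemm:moment}, with $\eta^2B_2=h\nu$, gives
\begin{equation}\label{Eq:onestep}
\E_t\|U^{t+1}-V\|^2\le(1+h)\|U^t-V\|^2-3hz_t+hN_t,\qquad N_t:=\tg+\nu(w_t+2z_0+\tg).
\end{equation}
The gain is proportional to $z_t$, while the noise depends on $w_t$. We therefore follow the average
\[
\Phi_t:=(1-\lambda_t)z_t+\lambda_tw_t,\qquad\lambda_t:=(1-3h)^t.
\]
Add \eqref{Eq:onestep} for $V=V_t$ and $V=W$ with weights $1-\lambda_{t+1}$ and $\lambda_{t+1}$. Since $z_{t+1}\le\|U^{t+1}-V_t\|^2$ and $(1+h)\lambda_{t+1}\le q\lambda_t$, on $S_t$ we have
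\[
\E_t\Phi_{t+1}\le qz_t+(1+h)\lambda_{t+1}(w_t-z_t)+hN_t\le q\Phi_t+hN_t.
\]

Put $x_t=\E[\Phi_t;S_t]$ and $\ell=\frac34\gamma+4\nu z_0$. Suppose that $x_t\le z_0+\gamma$, as is true for $t=0$.

In case (i), $w_t\le6\Phi_t$ on $S_t$. Indeed, if $m\eta\mu\sigma\le1$, then $\lambda_t\ge1-3mh\ge\frac16$ by \eqref{Eq:facts}. If $r=1$, the only factors are $\pm W$, and $w_t\le R<\|W\|^2$ forces $w_t=z_t$. In case (ii), $\tg+\nu w_t\le\gamma$ on $S_t$. In both cases
\[
\E[N_t;S_t]\le\gamma+\nu(8z_0+7\gamma)\le2\ell.
\]
On $S_t\setminus S_{t+1}$ we have $\Phi_{t+1}\ge\lambda_{t+1}R$. Therefore
\begin{equation}\label{Eq:inner}
x_{t+1}+\lambda_{t+1}R\,\Prob(S_t\setminus S_{t+1})\le qx_t+(1-q)\ell.
\end{equation}
Since $\ell\le z_0+\gamma$, this gives $x_{t+1}\le z_0+\gamma$. So \eqref{Eq:inner} holds for all $t<m$.

Multiply \eqref{Eq:inner} by $q^{m-1-t}$ and sum over $t$. The lemma follows from $q^{m-1-t}\lambda_{t+1}\ge\lambda_m$, $x_0=z_0$ and $\Phi_m\ge z_m$.
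\end{proof}

\subsection*{B. Proof of Corollary \ref{Coro}}

Here $\varepsilon=\tg=0$. Apply Lemma \ref{Lemm:key} to each epoch, conditionally on the past, with $\gamma=0$. With $\varrho:=\frac14+\frac34(1-2\eta_{\min}LR)^m<1$, it gives
\[
e_{k+1}+(1-\tfrac56\alpha)R\,\Prob(\cA_k\setminus\cA_{k+1})\le\varrho\,e_k.
\]
Summation shows that $\bigcap_k\cA_k$ has at least the stated probability. Also $\sum_k\varrho^{-k/2}e_k<\infty$, so $\cE(\tilde U^k)=O(\varrho^{k/2})$ almost surely on that event. There $\|\tilde X^k-X^*\|^2\le4\cB\,\cE(\tilde U^k)$, as in the proof of Lemma \ref{Lemm:moment}. \qed

\subsection*{C. Proof of the Lower Bound \eqref{Eq:lower}}

Put $T=7000\,\theta$. With independent uniform signs $s_t$ and $P=\mathrm{diag}(1,0,0)$, the update is
\[
U^{t+1}=U^t-\eta(U^t{U^t}^T-I)U^t-\eta s_tP(U^t-U^0).
\]
It preserves block-diagonal matrices with blocks of sizes $2$ and $1$. Start the scalar block at $u_0>1$ with $(u_0-1)^2\in(\gamma_l,\gamma_u)$. For small $\eta$ it decreases to $1$. It remains to study the $2\times2$ block.

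\emph{Linearization.} The update commutes with right multiplication by orthogonal matrices. So each sign sequence $s$ of an epoch induces a map $\Psi_s$ from the initial Gram matrix $X$ of the block to the final one. This map is smooth near $I$, fixes $I$, and preserves diagonal matrices. Writing the block as $I+H^t$, with $H^0$ symmetric, the linearized update is
\[
H^{t+1}=H^t-\eta(H^t+{H^t}^T)-\eta s_t\,\mathrm{diag}(1,0)(H^t-H^0).
\]
Substitute $H^t_{11}=a_tH^0_{11}$, $H^t_{12}=(y_t+\omega_t+1)H^0_{12}$ and $H^t_{21}=(y_t-\omega_t-1)H^0_{12}$. Then $a_0=y_0=1$, $\omega_0=-1$, and
\begin{gather*}
a_{t+1}=(1-2\eta)a_t-\eta s_t(a_t-1),\\
y_{t+1}=(1-2\eta)y_t-\tfrac\eta2s_t(y_t+\omega_t),\qquad\omega_{t+1}=\omega_t-\tfrac\eta2s_t(y_t+\omega_t).
\end{gather*}
The derivative of $\Psi_s$ at $I$ multiplies the entries $11$, $12$, $22$ by $a_m$, $y_m$, $(1-2\eta)^m$, respectively.

\emph{Moments as $\eta\to0$.} Write $|Z|_4=(\E Z^4)^{1/4}$. If a uniform sign $s$ is independent of $(A,B)$, expanding the fourth power gives the standard bound $|A+sB|_4^2\le|A|_4^2+3|B|_4^2$. Hence $|y_t|_4^2+|\omega_t|_4^2$ grows by at most a factor $1+3\eta^2$ per step, and it is $O(1)$ for $t\le m$. It follows that $|y_{t+1}|_4^2\le(1-2\eta)^2|y_t|_4^2+O(\eta^2)$. Similarly, $|a_{t+1}|_4^2\le((1-2\eta)^2+6\eta^2)|a_t|_4^2+6\eta^2$. Thus
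\begin{equation}\label{Eq:fourth}
|a_t|_4^2+|y_t|_4^2=O(\eta)\qquad(m/2\le t\le m).
\end{equation}
Since $\E\omega_t=-1$, in this range $\E(y_t+\omega_t)^2\ge\frac12\E\omega_t^2\ge\frac12$ for small $\eta$. The identity $\E\omega_{t+1}^2=\E\omega_t^2+\frac{\eta^2}4\E(y_t+\omega_t)^2$ then gives $\E\omega_t^2\ge T/32$ for $3m/4\le t\le m$. For these $t$,
\[
\E y_{t+1}^2\ge(1-4\eta)\E y_t^2+\eta^2T/256,
\]
and so $\E y_m^2\ge(1-o(1))T\eta/1024$.

Let $\Omega$ be the set of sign sequences with $|a_m|,|y_m|\le\frac12$. By \eqref{Eq:fourth} and Markov's inequality, $\Prob(\Omega^c)=O(\eta^2)$. By Cauchy--Schwarz, $\E[y_m^2;\Omega^c]=O(\eta^2)$. We can therefore fix $\eta$ so small that $\E[y_m^2;\Omega]\ge6\theta\eta$ and $(1-2\eta)^m\le\frac12$.

\emph{The nonlinear iteration.} Since $\Psi_s$ preserves diagonal matrices, $\Psi_s(X)_{12}=(y_m+O(\|X-I\|))X_{12}$. The set $\Omega$ is finite and $\gamma_u<R$. So on a sufficiently small ball around $I$, the following hold for every $s\in\Omega$: the map $\Psi_s$ sends the ball into itself, the epoch is confined, and $\Psi_s(X)_{12}^2\ge\frac12y_m^2X_{12}^2$.

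Start the block at $X^{1/2}$, where $X$ lies in this ball, has $X_{12}\ne0$, and is close enough to $I$ that $e_0<\gamma_u$. Keep only the runs whose first $k$ sign sequences lie in $\Omega$. Independence of the signs gives
\[
\E[(\tilde X^k_{12})^2;\cA_k]\ge(3\theta\eta)^kX_{12}^2.
\]
On $\cA_k$ we have $(\tilde X^k_{12})^2\le\|\tilde X^k-I\|^2\le4\cB\,\cE(\tilde U^k)$, which proves \eqref{Eq:lower}. \qed

\end{document}
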